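# A Sharp Lower Bound on Zero-Crossing Fluctuations in Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** How regularly can Gaussian noise cross zero? Consider any zero-mean Gaussian stationary time series with crossing rate $0<r<1$, autocorrelation $A$ and finite coherence time $\tau=\sum_jA(j)^2$. We prove that the variance of its zero-crossing count, per unit time, is at least $2/[\pi^2(\tau+20/\sin\pi r)]$. The constant $2/\pi^2$ is optimal at every rate. It is approached as $\tau\to\infty$ by a cosine autocorrelation with hyperbolic secant envelope, and this optimiser is asymptotically unique in mean square. The bound and its sharpness extend to continuous time when $A$ is twice continuously differentiable. We also show that the variance formula of the Independent Interval Approximation can be too small or too large by any factor, even for autoregressive models. No formula with the same inputs is accurate within a fixed factor for all Gaussian series.

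***Introduction.***
A frequency counter estimates the frequency of a signal by counting its sign changes. Let the signal $X(n)$ be Gaussian and stationary, with zero mean, unit variance and autocorrelation $A(n)$, where $|A(1)|<1$. Let $m(n)$ be the number of sign changes in $X(0),\dots,X(n)$. Rice's formula [1] gives

$$\langle m(n)\rangle=nr,\qquad \cos\pi r=A(1).$$

The precision of the counter is set by the variance $\kappa_2(n)$ of $m(n)$, or by its slope $K_2=\lim\kappa_2(n)/n$.

Nyberg, Lizana and Ambjörnsson [2] computed all cumulants of $m(n)$ within the Independent Interval Approximation (IIA). For summable $A$ their variance slope is

$$K_2^{\rm IIA}=r^2\,[-2q'(1)-1]=\frac{2r^2}{\pi}\sum_{j\in\mathbb Z}\arcsin A(j),\tag{1}$$

where $q'(1)=-(2/\pi)\sum_{j\ge0}\arcsin A(j)$. The approximation carries no error bound, so it does not tell us how small the true variance can be.

A pure tone has $K_2=0$, so the answer must depend on how long the signal stays coherent. We measure this by the coherence time

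$$\tau=\sum_{j\in\mathbb Z}A(j)^2 .$$

A heuristic suggests what to expect. Suppose that $A(j)=g(j)\cos\pi rj$ with a slowly decaying envelope $g$. Then $\pi m(n)$ is roughly the winding angle of a planar Gaussian process, whose diffusion constant is $\int_0^\infty g'^2/(1-g^2)$ [3]. Also $\tau\approx\int_0^\infty g^2$. The Cauchy–Schwarz inequality gives

$$\frac{\pi^2}{2}K_2\tau\approx\int_0^\infty\frac{g'^2}{1-g^2}\int_0^\infty g^2\ \ge\ \Big(\int_0^\infty\frac{-gg'}{\sqrt{1-g^2}}\Big)^2=1 .$$

A general series has no such envelope, and its crossings need not follow a slow phase. Nevertheless, the inequality survives with an additive correction.

**Theorem 1.** *For every series as above, $K_2$ exists in $[0,\infty]$. If $\tau<\infty$, then*

$$K_2\ \ge\ \frac{2}{\pi^2\,(\tau+20/\sin\pi r)}.\tag{2}$$

Below we prove this, show that $2/\pi^2$ cannot be increased, and identify the optimal autocorrelation. We then use the optimal series to find the limits of Eq. (1). The proofs do not use the heuristic.

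***Zero-crossing variance.***
We first write the variance as a sum of nonnegative terms. Put $\theta=\pi r$, $\rho=\cos\theta$ and $\gamma=\cot\theta$. The probability that $m(n)$ is odd is $\omega(n)=\pi^{-1}\arccos A(n)$.

For a lag $j\ge1$ let $(a,b,c)=(A(j-1),A(j),A(j+1))$ and

$$Y=a+c-2\rho b,\qquad e=\frac{Y}{2\sin\theta},\qquad s=\frac{a-c}{2\sin\theta},\qquad D=1-b^2-s^2 .$$

We attach the index $j$ when needed. The quantity $e$ vanishes for a pure tone. Define

$$d_\pm(x,y)=(1\pm x)(1\pm y)-(\rho\pm b)^2,\qquad J_j=\iint_{\mathcal T_j}\frac{dx\,dy}{\sqrt{d_+d_-}},$$

where $\mathcal T_j$ is the triangle with vertices $(a,c)$, $(a-Y,c)$ and $(a,c-Y)$. If $Y=0$, set $J_j=0$.

**Lemma 1.** *On $\mathcal T_j$ we have $d_\pm\ge0$ and $d_+d_-\le\sin^4\theta$. For every $n$,*

$$\kappa_2(n)=\omega(n)[1-\omega(n)]+\frac{2}{\pi^2}\sum_{j=1}^{n-1}(n-j)J_j .\tag{3}$$

The proof is in Appendix A. Monotone convergence now shows that $K_2$ exists and equals $(2/\pi^2)\sum_{j\ge1}J_j$. For white noise only $J_1=\pi^2/8$ is nonzero, and Eq. (3) returns the binomial variance $n/4$.

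To follow the loss of coherence, let $w_j^2$ be the conditional variance of $X(0)$ given $X(j)$ and $X(j+1)$. Linear regression gives

$$w_{j-1}^2=1-b^2-(s+e)^2,\qquad w_j^2=1-b^2-(s-e)^2 .\tag{4}$$

Hence $w_j^2-w_{j-1}^2=4se$ and $b^2+(|s|+|e|)^2\le1$. Moreover $w_0=0$, and $w_j\to1$ if $A(j)\to0$.

We need three estimates of $J=J_j$. Parametrise the triangle by $x=a-Y\xi$, $y=c-Y\eta$, with $\xi,\eta\ge0$ and $\xi+\eta\le1$. Then

$$\frac{d_\pm}{\sin^2\theta}=D+2se(\xi-\eta)+e^2(1-2\xi)(1-2\eta)+\frac{2(\rho b\pm1)e}{\sin\theta}(1-\xi-\eta),\tag{5}$$

and $J$ is $2e^2$ times the average of $\sin^2\theta/\sqrt{d_+d_-}$ over the triangle. Lemma 1 therefore gives

$$J\ge2e^2 .\tag{6}$$

By Eq. (5), the average of $(d_++d_-)/(2\sin^2\theta)$ is $D+\frac23\gamma be$, which is thus nonnegative. The arithmetic–geometric mean inequality and Jensen's inequality give

$$J\,\big(D+\tfrac23\gamma be\big)\ge2e^2,\quad\text{so}\quad J\ge2Pe-\tfrac12P^2\big(D+\tfrac23\gamma be\big)\ \text{ for all real }P.\tag{7}$$

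For an upper bound, take $Y>0$. Then

$$d_-\ge Y[(1-c)\xi+(1-a)\eta+Y\xi\eta]\ge2Y(1-\rho b)\xi\eta,\qquad d_+\ge d_+-d_-=2Y(1-\xi-\eta).$$

The integral of $[\xi\eta(1-\xi-\eta)]^{-1/2}$ is $2\pi$. Changing the signs of $a,b,c,x,y$ swaps $d_\pm$ and covers $Y<0$. Thus

$$J\le\frac{\pi|Y|}{\sqrt{1-|\rho b|}} .\tag{8}$$

***Lower bound.***
We prove a finite-time version of Theorem 1. For $n\ge1$ put

$$\mathcal J_n=\sum_{j=1}^nJ_j,\qquad \tau_n=\sum_{|j|\le n}A(j)^2,\qquad L=\tau_n+\frac{20}{\sin\theta}.$$

We claim that

$$\mathcal J_n\ge w_n^2/L .\tag{9}$$

Letting $n\to\infty$ gives Eq. (2).

The idea is that each increase of $w_j$ costs variance. The term $\gamma be$ in Eq. (7) obstructs a direct argument, since it has no fixed sign and matters when $w_j$ is small. We cancel it by modifying $w_j$.

**Lemma 2.** *Let $0<\delta\le1/10$ and $\nu=\delta\sin\theta$. Suppose that $u_{j-1},u_j>0$ satisfy $15\delta^2\le u_i^2-w_i^2\le17\delta^2$ for $i=j-1,j$, and*

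$$u_j^2-u_{j-1}^2=4se-\tfrac13\nu^2\gamma bs^3 .$$

*Then $J_j+\frac12\nu^2s^2\ge\nu(u_j-u_{j-1})$.*

The proof is in Appendix B. To apply the lemma we must bound the sums of $s^2$ and $bs^3$. We may assume that $w_n>0$ and $\mathcal J_n\le1/L$, since Eq. (9) is otherwise immediate.

First, the definitions give

$$s^2+e^2=b^2-2\gamma be+\frac{a^2+c^2-2b^2}{2\sin^2\theta}.$$

The last term telescopes. Writing $c=\rho b+z\sin\theta$ with $z=e-s$, we have

$$c^2-b^2=\sin\theta\,[(z^2-b^2)\sin\theta+2bz\cos\theta]\le(z^2+b^2)\sin\theta\le\sin\theta .$$

Sum over $j\le n$, and use Cauchy–Schwarz and Eq. (6) on $\sum be$. This yields

$$\sum_{j=1}^ns_j^2\le\frac{\tau_n}{2}+|\gamma|\sqrt{\tau_n\mathcal J_n}+\frac{1}{2\sin\theta}\le\frac{\tau_n}{2}+\frac{3}{2\sin\theta}.\tag{10}$$

In particular, $\sum_{j\le n}|s_je_j|\le[(L/2)(\mathcal J_n/2)]^{1/2}\le1/2$.

Second, let

$$\Phi_j=\frac{[A(j+1)-\rho A(j)]^2\,[A(j)-\rho A(j+1)]^2}{\sin^4\theta}.$$

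Then $\Phi_0=0$, and $0\le\Phi_j\le1$ by Eq. (4). With $B=b\sin\theta$,

$$\begin{aligned}\Phi_j-\Phi_{j-1}&=(s-e)^2[B+\rho(s-e)]^2-(s+e)^2[B-\rho(s+e)]^2\\&=4\rho Bs^3-4se\,[B^2+2\rho^2(s^2+e^2)-3\rho Be].\end{aligned}$$

The last bracket has modulus at most 3. Hence, for every $j\le n$,

$$\Big|\gamma\sum_{i=1}^jb_is_i^3\Big|\le\frac{1+12\cdot\frac12}{4\sin^2\theta}=\frac{7}{4\sin^2\theta}.\tag{11}$$

Now choose $\nu=2w_n/L$, so that $\delta=\nu/\sin\theta\le1/10$. Define

$$u_j^2=w_j^2+16\delta^2-\tfrac13\nu^2\gamma\sum_{i=1}^jb_is_i^3,\qquad 0\le j\le n .$$

By Eq. (11) the last term has modulus below $\delta^2$, so Lemma 2 applies at each step. We have $u_0=4\delta$ and $u_n\ge w_n$. Summing the lemma and using Eq. (10) gives

$$\mathcal J_n\ge\nu w_n-\frac{\nu^2}{4}\Big(\tau_n+\frac{19}{\sin\theta}\Big)\ge\nu w_n-\frac{\nu^2L}{4}=\frac{w_n^2}{L}.$$

This proves Eq. (9) and Theorem 1. ∎

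***Asymptotically optimal series.***
For $0<\alpha<\pi$ and $\varepsilon>0$, consider

$$A(j)=\frac{\cos\alpha j}{\cosh\varepsilon j}.\tag{12}$$

This is an autocorrelation with positive spectral density, because sech has a positive Fourier transform.

**Theorem 2.** *(a) For the series (12), as $\mu=\varepsilon/\sin\alpha\to0$,*

$$K_2=\frac{2\varepsilon}{\pi^2}\,[1+O(\mu^{1/3})],\qquad \tau=\frac1\varepsilon\,[1+O(\mu)],$$

*with absolute implied constants.*

*(b) Fix $0<r<1$. If a sequence of series with rate $r$ has $\tau\to\infty$ and $K_2\tau\to2/\pi^2$, then*

$$\frac1\tau\sum_{j\in\mathbb Z}\Big[A(j)-\frac{\cos\pi rj}{\cosh(j/\tau)}\Big]^2\to0 .$$

For small $\varepsilon$, the choice $\cos\alpha=\cos\pi r\,\cosh\varepsilon$ gives any prescribed rate. Part (a) therefore shows that $2/\pi^2$ is optimal for each $r$. We prove (a) here and (b) in Appendix C.

Put $g_j=\operatorname{sech}\varepsilon j$, $t_j=\tanh\varepsilon j$ and $k=t_1t_j$. Since $g_{j\pm1}=g_1g_j/(1\pm k)$,

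$$(1-k)a+(1+k)c=2\rho b,\qquad (1-k)a-(1+k)c=2g_1g_j\sin\alpha\,\sin\alpha j .$$

Equivalently,

$$e=ks,\qquad (1-k^2)s=\frac{g_1\sin\alpha}{\sin\theta}\,g_j\sin\alpha j+k\gamma b .$$

Also $\sin^2\theta=g_1^2(\sin^2\alpha+\sinh^2\varepsilon)=[1+O(\mu^2)]\sin^2\alpha$. It follows that

$$s=g_j[\sin\alpha j+O(\mu t_j+\mu^2)],\qquad D=t_j^2+O(\mu t_j+\mu^2),\qquad \frac{e}{\sin\theta}=O(\mu t_j).$$

If $t_j\ge\mu^{2/3}$, Eq. (5) gives $d_\pm/\sin^2\theta=t_j^2[1+O(\mu^{1/3})]$ on the whole triangle. Hence

$$J_j=2\varepsilon^2g_j^2\,[\sin^2\alpha j+O(\mu^{1/3})].\tag{13}$$

There are $O(\mu^{2/3}/\varepsilon)$ other lags. For these, Eq. (8) and $s^2\le2(1-|b|)$ give $J_j=O(\varepsilon\mu^{2/3}\sin\alpha)$. Both sides of Eq. (13) therefore sum to $O(\varepsilon\mu^{1/3})$ over those lags.

Finally, $\sum_{j\ge1}g_j^2=1/\varepsilon+O(1)$, and summation by parts gives $\sum_{j\ge1}g_j^2\cos2\alpha j=O(1/\sin\alpha)$. Thus $\sum_jJ_j=\varepsilon[1+O(\mu^{1/3})]$ and $\tau=\varepsilon^{-1}[1+O(\mu)]$. ∎

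***Continuous time.***
Our estimates are uniform in the crossing rate, so they survive refinement of the sampling grid.

**Theorem 3.** *Let $X(t)$ be a continuous zero-mean Gaussian stationary process with autocorrelation $A\in C^2$. Assume that $\sigma^2=-A''(0)>0$ and $\tau=\int_{\mathbb R}A^2<\infty$. The number $N(T)$ of zeros in $[0,T]$ satisfies*

$$\liminf_{T\to\infty}\frac{\operatorname{Var}N(T)}{T}\ge\frac{2}{\pi^2(\tau+20/\sigma)},$$

*and the constant $2/\pi^2$ is optimal.*

To prove this, sample at spacing $h=T/2^k$. The sampled counts increase with $k$ and are at most $N(T)$. Their means tend to $\sigma T/\pi$, which equals $\langle N(T)\rangle$ [4]. They therefore converge almost surely to $N(T)$, and their variances converge by monotone convergence.

Fix $0<t<T$, and put $n=2^k$ and $l=\lfloor t/h\rfloor$. Equation (3) gives $\kappa_2(n)\ge(2/\pi^2)(n-l)\mathcal J_l$. Insert Eq. (9) and use $h^{-1}\sin\theta\to\sigma$ to obtain

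$$\operatorname{Var}N(T)\ge\frac{2(T-t)}{\pi^2}\,\frac{1-A(t)^2-A'(t)^2/\sigma^2}{\tau+20/\sigma}.$$

Since $A\in L^2$ and $A''$ is bounded, $A$ and $A'$ vanish at infinity. Divide by $T$, let $T\to\infty$, and then let $t\to\infty$.

For sharpness take $A(t)=\cos t/\cosh\varepsilon t$, which has $\tau\sim1/\varepsilon$ and $\sigma\to1$ as $\varepsilon\to0$. Equation (3) gives $\kappa_2(n)\le\frac14+nK_2$. Applying Theorem 2(a) to the samples and letting $h\to0$, we find

$$\operatorname{Var}N(T)\le\frac14+\frac{2\varepsilon T}{\pi^2}\,[1+O(\varepsilon^{1/3})].\qquad∎$$

***Comparison with the IIA.***
All autocorrelations in the following examples decay exponentially. The failures are thus separate from the power-law case that Ref. [2] excludes.

*Example 1: the prediction is too small.* In Eq. (12), fix $\alpha=\pi/M$ with an integer $M\ge2$ and let $\varepsilon\to0$. Then $r\to1/M$, and

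$$\sum_j\arcsin A(j)=\sum_{l=0}^{M-1}\sum_{k\in\mathbb Z}(-1)^kF_l(\varepsilon l+kh),\qquad F_l(t)=\arcsin\frac{\cos(\pi l/M)}{\cosh t},$$

with $h=M\varepsilon$. For $l\ne0$, $F_l$ is a Schwartz function, so the inner sum is $O(\varepsilon^2)$ by Poisson summation. For $l=0$ we have $F_0(t)=2\arctan e^{-|t|}$, and the inner sum equals

$$\sum_{k\ge0}[F_0(2kh)-2F_0(2kh+h)+F_0(2kh+2h)]\sim\frac h2\int_0^\infty F_0''=\frac h2 .$$

Hence $K_2^{\rm IIA}\sim\varepsilon/(\pi M)$, and Theorem 2(a) gives

$$K_2^{\rm IIA}/K_2\to\frac{\pi}{2M}.$$

Equation (1) can therefore fall below the universal bound (2) by any factor.

*Example 2: the prediction is too large.* In Eq. (12), take $\cos\alpha=-\frac12\cosh\varepsilon$. Then $r=2/3$ and $\alpha=2\pi/3+O(\varepsilon^2)$. Group the lags in threes. Dominated convergence gives

$$\varepsilon\sum_j\arcsin A(j)\to\frac13\int_{\mathbb R}\Big[\arcsin g(t)-2\arcsin\frac{g(t)}2\Big]dt,\qquad g=\operatorname{sech}.\tag{14}$$

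The integrand is positive by strict convexity of arcsin on $[0,1]$. Thus $K_2^{\rm IIA}$ diverges like $1/\varepsilon$, while $K_2$ vanishes like $\varepsilon$.

An unbounded overestimate occurs already for the AR(2) model with coefficients $\phi_1=-\lambda$ and $\phi_2=-\lambda^2$, where $\lambda=1-\varepsilon$. Here $A(j)=\lambda^{|j|}[\cos(2\pi j/3)+O(\varepsilon)]$ uniformly in $j$, so $Y_j=O(\varepsilon\lambda^j)$. Equation (8) keeps $K_2$ bounded, whereas Eq. (14) holds with $g(t)=e^{-|t|}$.

*Example 3: the inputs are insufficient.* Let

$$A(j)=\tfrac1{10}\lambda^{|j|}+\tfrac9{10}\big[-(5+\lambda)/9\big]^{|j|},\qquad\lambda\uparrow1 .$$

Again $r=2/3$. The prediction (1) is continuous in $\lambda$ and tends to infinity. However, $e_1^2\to1/3$, so Eq. (6) keeps $K_2$ bounded away from zero.

Every sufficiently large value of $-q'(1)$ is thus taken both by this family and by the sech family of Example 2. The ratio of the two true variance slopes tends to infinity with that value. Hence no function of $r$ and $q'(1)$ approximates $K_2$ within a fixed factor.

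*Autoregressive versions.* Let $f$ be the spectral density of (12). By Wiener's lemma, $1/f$ has an absolutely convergent Fourier series. Its partial sums are eventually positive, and by the Fejér–Riesz theorem their reciprocals are AR spectral densities. Inversion is continuous in the Wiener algebra, so the normalised autocorrelations converge to (12) in $\ell^1$. Consequently $r$, $\tau$ and $K_2^{\rm IIA}$ converge.

So does $K_2$. Each $J_j$ converges, by Eq. (3) and the continuity of Gaussian sign probabilities. The tails are uniformly small, since Eq. (5) gives $J_j=O(a^2+b^2+c^2)$ for small $a,b,c$. The optimality of $2/\pi^2$ and the unbounded errors in both directions therefore hold within the class of AR($p$) models with unrestricted $p$.

***Discussion.***
The closest earlier lower bound comes from the second Wiener chaos, a method going back to Slud [5]. In continuous time, Assaf, Buckley and Feldheim [6] state it as

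$$\operatorname{Var}N(T)\ge\frac{\sigma^2}{\pi^2}\int_0^T(T-t)\Big[A(t)+\frac{A''(t)}{\sigma^2}\Big]^2dt .$$

See also Lachièze-Rey [7] and Ancona and Letendre [8]. This bound cannot give the sharp constant. For $A(t)=e^{-\varepsilon|t|}(\cos t+\varepsilon\sin|t|)$ its slope is asymptotic to $1/(2\pi^2\tau)$, one quarter of the bound in Theorem 3. On the optimal process it captures one third of the variance.

Ref. [6] also isolates the continuous-time counterpart of the term $\omega(1-\omega)$, and shows that each remaining chaos term contains the factor $(A+A''/\sigma^2)^2$. Lemma 1 is a closed, discrete-time form of that structure. The winding formula behind our heuristic is due to Le Doussal, Etzioni and Horovitz [3].

In discrete time, Ehrhardt, Majumdar and Bray [9] expanded $K_2$ in powers of $A$. Finch [10] compared the IIA with exact variances for short AR(1) segments and found the largest discrepancy at negative correlation. Lindgren, Podgórski and Rychlik [11] showed that the continuous-time IIA need not produce a probability distribution, and pointed to the lack of rigorous error estimates. Our examples rule out a uniform relative error estimate for Eq. (1).

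We have not optimised the number 20. The bound (2) is asymptotically sharp as $\tau\sin\pi r\to\infty$, but it is far from sharp for nearly white noise.

***Summary and outlook.***
At any fixed crossing rate $0<r<1$, the infimum of $K_2$ over Gaussian series with coherence time at most $\tau$ is asymptotic to $2/(\pi^2\tau)$. The hyperbolic secant envelope attains this limit and is asymptotically the only one to do so. The IIA formula can miss the variance of the optimal series by any factor in either direction. We leave open the exact infimum at finite $\tau$, and whether higher cumulants obey similar constraints.

## Appendix A: The variance identity

Fix a lag $j$ and define

$$\Sigma(x,y)=\begin{pmatrix}1&\rho&b&y\\ \rho&1&x&b\\ b&x&1&\rho\\ y&b&\rho&1\end{pmatrix}.$$

The covariance of $(X(0),X(1),X(j),X(j+1))$ is $\Sigma(a,c)$. On vectors that are symmetric or antisymmetric under reversal, $\Sigma$ splits into the blocks

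$$\begin{pmatrix}1\pm y&\rho\pm b\\ \rho\pm b&1\pm x\end{pmatrix},$$

whose determinants are $d_\pm$.

Write $b=\cos\beta$ with $0\le\beta\le\pi$, and put $H=\sin\theta\sin\beta$. Let $\Gamma$ be the segment $x+y=2\rho b$, $|x-\rho b|\le H$. On it, $d_+=d_-=H^2-(x-\rho b)^2$. Thus $\Sigma\ge0$ on $\Gamma$, and $\Sigma>0$ there except at the endpoints.

The $3\times3$ principal minors of $\Sigma(a,c)$ give $|a-\rho b|\le H$ and $|c-\rho b|\le H$. The hypotenuse of $\mathcal T_j$ therefore lies in $\Gamma$, and by convexity $\Sigma\ge0$ on $\mathcal T_j$. So $d_\pm\ge0$ there, and Fischer's determinant inequality gives $d_+d_-=\det\Sigma\le(1-\rho^2)^2$.

Let $V$ be a zero-mean Gaussian vector with covariance $\Sigma(x,y)$. Let $C(x,y)$ be the covariance of the indicators of $V_1V_2<0$ and $V_3V_4<0$. It is continuous wherever $\Sigma\ge0$. Where $\Sigma>0$, the Plackett–Price identity [12] reads

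$$\partial_x\Big\langle\prod_i\operatorname{sgn}V_i\Big\rangle=\frac{4}{2\pi\sqrt{1-x^2}}\,\big\langle\operatorname{sgn}V_1V_4\,\big|\,V_2=V_3=0\big\rangle .$$

Under this conditioning, the variables $(V_1\pm V_4)/\sqrt2$ are independent with variances $v_\pm=d_\pm/(1\pm x)$. The arcsine law gives

$$\pi^2\partial_xC=\frac{1}{\sqrt{1-x^2}}\arcsin\frac{v_+-v_-}{v_++v_-}.$$

Since $\partial_yv_\pm=\pm1$, we get $\pi^2\partial_y\partial_xC=(d_+d_-)^{-1/2}$. Define

$$G=\pi^2C+\tfrac12(\arcsin^2x+\arcsin^2y)-\arcsin^2b .$$

Inside $\Gamma$ we have $(v_+-v_-)/(v_++v_-)=-x$, so $\partial_xG=0$. By symmetry $\partial_yG=0$, and $G$ is constant on $\Gamma$.

At an endpoint of $\Gamma$, $V$ consists of the values of a random-phase sinusoid at the angles $0,\theta,\beta,\beta+\theta$. Its zeros form a uniformly shifted copy of $\pi\mathbb Z$, so

$$\pi^2C=\pi\sum_{k\in\mathbb Z}(\theta-|\beta-k\pi|)_+-\theta^2 .$$

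The function $F(t)=\arcsin^2(\cos t)$ has distributional second derivative $2-2\pi\sum_k\delta_{k\pi}$. Integrating this against $\frac12(\theta-|t-\beta|)_+$ gives

$$\tfrac12[F(\beta-\theta)+F(\beta+\theta)]-F(\beta)=-\pi^2C .$$

Hence $G=0$ on $\Gamma$. This includes the case $H=0$, and it gives $G(a,c)=J_j$ when $Y=0$.

If $Y\ne0$, shrink $\mathcal T_j$ slightly towards the midpoint of its hypotenuse. On the smaller triangle $\Sigma>0$, and both $G$ and $\nabla G$ vanish on the hypotenuse. Integrating $\partial_x\partial_yG$ over this triangle therefore gives the value of $G$ at its right-angled vertex. Continuity and monotone convergence then yield $G(a,c)=J_j$.

Finally, $\kappa_2(j+1)-2\kappa_2(j)+\kappa_2(j-1)=2C(a,c)$ and $\omega(1-\omega)=\frac14-\pi^{-2}\arcsin^2A$. So $\kappa_2-\omega(1-\omega)$ has second difference $2J_j/\pi^2$ at $j$. It vanishes at $0$ and $1$, which proves Eq. (3). ∎

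## Appendix B: The one-step inequality

Put $v=(u_j+u_{j-1})/2$ and $\Delta=u_j-u_{j-1}$. The hypotheses of Lemma 2 and Eq. (4) give

$$v>3.8\,\delta,\qquad 2v\Delta=4se-\tfrac13\nu^2\gamma bs^3,\qquad D\le v^2+\tfrac14\Delta^2+e^2-15\delta^2 .\tag{15}$$

We may assume that $J<\nu\Delta$. Then $0<\Delta<1.1$ and $J<\delta\Delta<0.11$.

We first show that the step is small. Let $z=|e|/v$. Since $\nu^2|\gamma|\le\delta^2/2$ and $|bs|\le1/2$, Eq. (15) gives $\Delta\le2z+\delta/90$. Since $\Delta\le2v$, it also gives $D\le2v^2+e^2$. Divide the first inequality in Eq. (7) by $v^2$ and use $J|\gamma|\le\delta\Delta$:

$$2z^2\le J\Big(2+z^2+\frac{2|\gamma|z}{3v}\Big)\le0.11z^2+\Delta\,(2\delta+0.18z).$$

Thus $1.89z^2\le(2z+\delta/90)(2\delta+0.18z)$, which forces $z<2.9\,\delta$. Hence $\Delta<6\delta$, and Eq. (6) gives $e^2\le J/2<3\delta^2$. Equation (15) now yields

$$D\le v^2-3\delta^2 .$$

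Next we choose $P$ in Eq. (7). Put $Q=\nu s/v$ and $\lambda=\gamma bQ/6$, so that $|\lambda|\le\delta/(12v)<1/45$. The number $t=2/(1+\sqrt{1-4\lambda})$ satisfies $t=1+\lambda t^2$ and $0<t<1.03$. Therefore

$$t^2=1+2\lambda+\lambda^2t^2(t^2+2t+2)\le1+2\lambda+6\lambda^2t^2 .$$

As $D/v^2\le1-3\delta^2/v^2\le1-6\lambda^2$, we obtain $t^2D/v^2\le1+2\lambda$. Taking $P=tQ$ gives

$$\begin{aligned}J&\ge2Qe\,(t-\lambda t^2)-\frac{\nu^2s^2}{2}\,\frac{t^2D}{v^2}\\&\ge\frac{2\nu se}{v}-\frac{\nu^3\gamma bs^3}{6v}-\frac{\nu^2s^2}{2}=\nu\Delta-\frac{\nu^2s^2}{2}.\qquad∎\end{aligned}$$

## Appendix C: Uniqueness of the optimal envelope

Under the hypotheses of Theorem 2(b), $\tau\sum_jJ_j\to1$. It suffices to prove the conclusion along a further subsequence of any given subsequence. For $j\ge0$ define

$$\zeta_j=\exp(-ij\theta)\Big[A(j)+i\,\frac{\rho A(j)-A(j+1)}{\sin\theta}\Big].$$

Then $\zeta_0=1$, $|\zeta_j|^2=1-w_j^2$ and $\zeta_j-\zeta_{j-1}=-2ie_j\exp(-ij\theta)$.

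Interpolate the values $\zeta_j$ linearly between the times $j/\tau$. By Eq. (6), the derivative has squared $L^2$ norm $4\tau\sum e_j^2\le2\tau\sum J_j$, which is bounded. Along a subsequence, the interpolants converge locally uniformly to a function $\zeta$, and their derivatives converge weakly in $L^2(0,\infty)$. We have $\zeta(0)=1$ and $|\zeta|\le1$. Put $W=(1-|\zeta|^2)^{1/2}$.

Since $0<\theta<\pi$ is fixed, terms carrying the factor $\exp(\pm2ij\theta)$ average to zero. Thus, for each $R$,

$$\frac1\tau\sum_{1\le j\le R\tau}A(j)^2\to\frac12\int_0^R|\zeta|^2 .\tag{16}$$

The left side is at most $1/2$, so $\|\zeta\|_2\le1$.

For a continuous, compactly supported complex function $\varphi$, apply Eq. (7) with

$$P_j=\tau^{-1}\operatorname{Re}\big[-i\exp(-ij\theta)\,\overline{\varphi(j/\tau)}\big].$$

Sum over $j$ and multiply by $\tau$. Since $D_j+\frac23\gamma b_je_j=w_j^2+O(|e_j|)$ and $\max_j|e_j|\to0$, the limit is

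$$\int_0^\infty\Big[\operatorname{Re}(\bar\varphi\zeta')-\tfrac14|\varphi|^2W^2\Big]\le1 .$$

By density this holds for all $\varphi\in L^2$. Taking $\varphi=2\zeta'/(W^2+h)$ gives $\int|\zeta'|^2/(W^2+h)\le1$ for every $h>0$. Hence $\zeta'=Wf$ with $\|f\|_2\le1$, where we set $f=0$ on $\{W=0\}$.

Differentiating $(W^2+h)^{1/2}$ and letting $h\to0$ shows that $W$ is absolutely continuous, with $W'=-\operatorname{Re}(\bar\zeta f)$. Also $W(0)=0$, and $W(\infty)=1$ because $\zeta,\zeta'\in L^2$. Therefore

$$1=-\int_0^\infty\operatorname{Re}(\bar\zeta f)\le\|\zeta\|_2\|f\|_2\le1 .$$

Equality forces $f=-\zeta$. Then $W'=1-W^2$, so $W=\tanh t$, and $\zeta'=-W\zeta$ gives $\zeta=\operatorname{sech}t$.

Consequently $A(j)-\cos(\theta j)\operatorname{sech}(j/\tau)\to0$ uniformly for $|j|\le R\tau$. By Eq. (16), $\tau^{-1}\sum_{|j|>R\tau}A(j)^2\to1-\tanh R$. This tail, and that of the comparison sequence, vanish as $R\to\infty$. ∎
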